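\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kt}{\widetilde{K}}

\title{Kalman Gradient Descent: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Vuckovic's theorem that Kalman Gradient Descent satisfies $\liminf_t E[\|\nabla f(x_t)\|^2]=0$ on smooth non-convex objectives. The expected decrease of the objective per unit stepsize obeys the same smoothing recursion as the filtered gradient, up to a vanishing error. Taking lower limits in this scalar recursion proves the theorem. The argument covers the time-varying matrix gains of the algorithm, and it requires neither higher derivatives of $f$ nor monotone or square-summable stepsizes.
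\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Many stochastic optimization methods average their gradient estimates over time in order to suppress noise. Kalman Gradient Descent (KGD), due to \citet{vuckovic2018}, lets a Kalman filter choose the averaging weights. The main theorem of that paper, its Theorem~2, states that $\liminf_t E[\|\nabla f(x_t)\|^2]=0$. There are two obstacles: an average of old gradients need not be a descent direction, and the weights are matrices that change with time. The original proof passes through eight auxiliary statements. These include an expansion of $\nabla f$ with a third-derivative remainder, a third-moment bound, an induction over all past errors, a double-series estimate, and a reduction from matrix to scalar weights.

Below, we follow a single sequence of numbers,
\begin{equation}\label{eq:d}
d_t:=\frac{E[f(x_t)-f(x_{t+1})]}{\alpha_t},
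\end{equation}
where $\alpha_t$ is the stepsize. This note provides:
\begin{itemize}
\item A proof of the convergence theorem from a one-step recursion for $d_t$, with no auxiliary iterates, no Lyapunov function beyond $f$, and no summation of error terms;
\item Weaker hypotheses on the objective and the stepsizes, at no extra cost;
\item Two supplements, which the main proof does not use: the summability estimate from the original appendix, and convergence for general matrix gains when the gradient estimates are unbiased.
\end{itemize}

Section~\ref{sec:setup} recalls the algorithm. Section~\ref{sec:analysis} states the results and explains the argument, and Section~\ref{sec:extensions} states the supplements. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The complete proof of the convergence theorem is in Appendices~\ref{app:filter} and~\ref{app:opt}.

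\section{Problem Setup}\label{sec:setup}
The goal is to minimize $f:\R^n\to\R$ given gradient estimates $g_t:=g(x_t;\xi_t)$, where the $\xi_t$ are i.i.d.\ random variables. We write $h_t:=\nabla f(x_t)$ for the true gradient. The stepsizes $\alpha_t$ are deterministic. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\|X\|_{L^2}:=E[\|X\|^2]^{1/2}$. Symmetric matrices are compared in the semidefinite order.

\subsection{Kalman Filtering}
KGD filters a state in $\R^{2n}$, consisting of a position and a gradient, with transition and measurement matrices
\[
A_t=\begin{bmatrix} I&-\alpha_tI\\ 0&I\end{bmatrix},\qquad C=\begin{bmatrix}0&I\end{bmatrix}.
\]
Fix noise levels $\sigma_Q,\sigma_R>0$ and any deterministic symmetric matrix $P_{0|0}\geq0$. For $t\geq1$ the covariances and gains are given by
\begin{equation}\label{eq:filter}
\begin{aligned}
P_{t|t-1}&=A_{t-1}P_{t-1|t-1}A_{t-1}^T+\sigma_QI, &\qquad S_t&=CP_{t|t-1}C^T,\\
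K_t&=P_{t|t-1}C^T(\sigma_RI+S_t)^{-1}, & P_{t|t}&=(I-K_tC)P_{t|t-1}.
\end{aligned}
\end{equation}
None of these matrices is random. The optimizer uses only the gradient block of the gain,
\begin{equation}\label{eq:gain}
\Kt_t:=CK_t=S_t(\sigma_RI+S_t)^{-1}.
\end{equation}

\subsection{KGD Dynamics}
The filtered gradient $v_{t+1}$ and the iterate $x_{t+1}$ are defined by
\begin{equation}\label{eq:kgd}
\begin{aligned}
v_{t+1}&=(I-\Kt_t)v_t+\Kt_tg_t &\qquad&(t\geq1),\\
x_{t+1}&=x_t-\alpha_tv_{t+1} &&(t\geq0).
\end{aligned}
\end{equation}
The filtering step at $t=0$ only supplies initial data. To cover any convention for that step, we allow any $x_0\in\R^n$ and let $v_1$ be any square-integrable function of $\xi_0$, possibly a constant.

\section{Analysis}\label{sec:analysis}
We first record that the gain tends to a multiple of the identity, and then turn to the iterates.

\subsection{Filtering}
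Put $\rho:=\sigma_Q/\sigma_R$ and $q:=1/(1+\rho)<1$. Let $\beta$ be the root in $(0,1)$ of $\beta^2=\rho(1-\beta)$. The following classical fact is all that we need to know about the filter.

\begin{theorem}[Gain Asymptotics]\label{thm:gain}
For every $t\geq1$, the matrix $\Kt_t$ is symmetric,
\[
0\leq I-\Kt_t\leq qI,\qquad\text{and}\qquad\|\Kt_t-\beta I\|\leq q^{2(t-1)}.
\]
\end{theorem}
\begin{proof}
Each eigenvalue of $\Kt_t$ evolves by the same contraction of $[0,1]$; see Appendix~\ref{app:filter}.
\end{proof}

\subsection{Optimization}
We use the following hypotheses.

\begin{assumption}\label{as:step}
The stepsizes satisfy $\alpha_t>0$, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is differentiable and bounded below. Its gradient is $L$-Lipschitz, and $\|\nabla f(x)\|\leq G$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:g}
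There are constants $\mu,M,M_G>0$ such that, for all $t$,
\[
\text{\rm(a)}\quad E[h_t^Tg_t]\geq\mu E[\|h_t\|^2],\qquad\qquad
\text{\rm(b)}\quad E[\|g_t\|^2]\leq M+M_GE[\|h_t\|^2].
\]
\end{assumption}

Assumption~\ref{as:g} is exactly that of \citet{vuckovic2018}, who adapts it from \citet{bottou2018}. The original also requires $\alpha_t$ to be non-increasing and square-summable, and $f$ to be $C^3$ with bounded derivatives of orders one to three. The lower bound on $f$ appears in its appendix (Theorem~6 there), as the existence of a minimum. It cannot be omitted, since $f(x)=x$ on $\R$ with exact gradients satisfies all the other hypotheses.

\begin{theorem}[Convergence of KGD]\label{thm:main}
Under Assumptions~\ref{as:step}--\ref{as:g}, the iterates \eqref{eq:kgd} satisfy
\[
\liminf_{t\to\infty}E[\|\nabla f(x_t)\|^2]=0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

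The idea is to linearize $f$ at $x_t$ and look both forward and backward in time. The forward step gives $d_t=E[h_t^Tv_{t+1}]+o(1)$, and the backward step gives $d_{t-1}=E[h_t^Tv_t]+o(1)$. The same vector $h_t$ occurs in both, so the recursion for $v_t$ passes directly to $d_t$:
\[
d_t=(1-\beta)d_{t-1}+\beta E[h_t^Tg_t]+o(1).
\]
As $d_t$ is bounded, this yields $\liminf d_t\geq\mu\liminf E[\|h_t\|^2]$. But $\liminf d_t\leq0$, because otherwise $E[f(x_t)]$ would tend to $-\infty$.

\section{Extensions}\label{sec:extensions}
The results in this section are not needed for Theorem~\ref{thm:main}. They are proved in Appendix~\ref{app:misc}.

\subsection{Summability}
The original proof goes through a weighted summability estimate. Under the original stepsize conditions, the recursion for $d_t$ gives this estimate too.

\begin{proposition}\label{prop:sum}
Suppose that Assumptions~\ref{as:step}--\ref{as:g} hold, that $\alpha_t$ is non-increasing, and that $\sum_t\alpha_t^2<\infty$. Then $\sum_t\alpha_tE[\|\nabla f(x_t)\|^2]<\infty$.
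\end{proposition}

\subsection{Distributed KGD and Other Gains}
The proof of Theorem~\ref{thm:main} uses the filter only through Theorem~\ref{thm:gain}. It therefore applies unchanged to Distributed KGD \citep[Algorithm~2]{vuckovic2018}, whose gain is block diagonal with blocks of the form \eqref{eq:gain}.

The setup of \citet{vuckovic2018} also takes the gradient estimates to be unbiased, which we have not used so far. With that hypothesis the gains need not converge, commute, or come from a filter.

\begin{proposition}\label{prop:general}
Suppose that Assumptions~\ref{as:step}--\ref{as:g} hold and that $E[g(x;\xi_0)]=\nabla f(x)$ for all $x$. Then Theorem~\ref{thm:main} remains true for any deterministic matrices $\Kt_t$ with $\sup_t\|I-\Kt_t\|<1$.
\end{proposition}

Appendix~\ref{app:misc} ends with an example showing that this fails without unbiasedness, even when $\frac14I\leq\Kt_t\leq\frac12I$. Thus, under Assumption~\ref{as:g} alone, the passage from scalar gains to time-varying matrix gains \citep[cf.][Proposition~2]{vuckovic2018} needs more than spectral bounds. In our proof the limit in Theorem~\ref{thm:gain} supplies what is missing.

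\section{Related Work}\label{sec:related}
Theorem~\ref{thm:main} is due to \citet{vuckovic2018}, apart from the weakening of its hypotheses. We know of no other proof for KGD itself. Theorem~\ref{thm:gain} expresses the familiar fact that the steady-state filter for a noisily observed random walk is exponential smoothing \citep{muth1960,harvey1989}. The natural comparison is therefore with proofs for SGD with scalar momentum. These often give rates or almost sure convergence, which we do not pursue.

One approach applies the descent inequality to an extrapolated point $x_t+c(x_t-x_{t-1})$ and then compares the gradient there with the gradient at $x_t$, often within a Lyapunov function \citep{yang2016,liu2020,liuyuan2022}. The extrapolated point appears in the convex analysis of \citet{ghadimi2015}. Dispensing with square-summable stepsizes is not new: for fixed momentum, \citet[Lemma~C.1]{jin2025} obtain an almost sure $\liminf$ statement by contradiction, using a Lyapunov function and a stopping time.

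A second approach, the closest to ours, derives a recursion for the inner product of the gradient and the momentum. \citet[Proposition~3]{vuckovic2018}, \citet{shen2018}, and \citet[Lemma~3.4]{xu2022} unroll this recursion, insert it into the descent inequality, and bound the resulting double sum. \citet{defossez2022} likewise expand the momentum over past gradients. The simplest earlier treatment we know is that of \citet{alacaoglu2020} for Adam-type methods, which avoids the extrapolated point by telescoping the inner products. Our proof of Proposition~\ref{prop:sum} is a telescoping argument of this kind.

The recursion for $d_t$ is a variant of the inner-product recursion, and it saves two steps. First, one Taylor bound, used in both directions, replaces the separate estimates for the descent of $f$ and for the drift $h_t-h_{t-1}$. Second, taking lower limits replaces the unrolling or telescoping, so no error term is ever summed. One-step recursions for the increments of a scalar quantity are also used by \citet{alvarez2001}, for squared distances in the inertial proximal method.

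\section{Conclusions}\label{sec:conclusion}
The convergence of KGD follows from two elementary facts: its gain tends to a scalar, and the normalized decrease of the objective inherits the recursion of the filter. Neither observability theory nor control of higher derivatives and moments is required.

\appendix
\section{Proofs}

\subsection{Filtering Proof}\label{app:filter}
\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Since $CA_t=C$, we have $S_1=CP_{0|0}C^T+\sigma_QI\geq\sigma_QI$. Hence $\Kt_1$ is symmetric with eigenvalues in $[1-q,1]$. By \eqref{eq:filter} and \eqref{eq:gain}, $S_{t+1}=(I-\Kt_t)S_t+\sigma_QI=\sigma_R(\Kt_t+\rho I)$, and so inductively
\[
\Kt_{t+1}=\varphi(\Kt_t),\qquad\text{where}\quad\varphi(\kappa):=1-\frac{1}{1+\rho+\kappa}.
\]
The function $\varphi$ maps $[0,1]$ into $[1-q,1]$, fixes $\beta$, and satisfies $|\varphi'|\leq q^2$ on $[0,1]$. Applying this to each eigenvalue proves both bounds.
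\end{proof}

\subsection{Stochastic Optimization Proof}\label{app:opt}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_t$ be as in \eqref{eq:d}.
\begin{enumerate}
\item \emph{Boundedness.} By Assumption~\ref{as:g}(b), $\|g_t\|_{L^2}\leq\Gamma:=(M+M_GG^2)^{1/2}$. By Theorem~\ref{thm:gain}, $\|v_{t+1}\|_{L^2}\leq q\|v_t\|_{L^2}+\Gamma$. Thus all $v_t$ and $g_t$ have $L^2$ norm at most $V:=\max\{\|v_1\|_{L^2},\Gamma/(1-q)\}$. Since $f$ is $G$-Lipschitz, each $f(x_t)$ is integrable and $|d_t|\leq GV$.

\item \emph{The recursion.} Since $\nabla f$ is $L$-Lipschitz, $|f(y)-f(x_t)-h_t^T(y-x_t)|\leq\frac L2\|y-x_t\|^2$ for all $y$. For $t\geq1$, take $y=x_{t+1}=x_t-\alpha_tv_{t+1}$ and then $y=x_{t-1}=x_t+\alpha_{t-1}v_t$. Taking expectations and dividing by the stepsize gives
\begin{equation}\label{eq:taylor}
\bigl|d_t-E[h_t^Tv_{t+1}]\bigr|\leq\tfrac12LV^2\alpha_t,\qquad
\bigl|d_{t-1}-E[h_t^Tv_t]\bigr|\leq\tfrac12LV^2\alpha_{t-1}.
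\end{equation}
Now write \eqref{eq:kgd} as $v_{t+1}=(1-\beta)v_t+\beta g_t+(\Kt_t-\beta I)(g_t-v_t)$, multiply by $h_t^T$, and take expectations. By \eqref{eq:taylor} and Assumption~\ref{as:g}(a),
\begin{equation}\label{eq:rec}
d_t\geq(1-\beta)d_{t-1}+\beta\mu E[\|h_t\|^2]-\varepsilon_t,
\end{equation}
where $\varepsilon_t:=\frac12LV^2(\alpha_t+\alpha_{t-1})+2GV\|\Kt_t-\beta I\|\to0$.

\item \emph{Lower limits.} The number $D:=\liminf_td_t$ is finite by step~1. It is not positive, because $\sum_t\alpha_t=\infty$ while
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T-1}\alpha_td_t=f(x_0)-E[f(x_T)]\leq f(x_0)-\inf f\qquad\text{for all }T.
\end{equation}
Taking lower limits in \eqref{eq:rec} gives $D\geq(1-\beta)D+\beta\mu\liminf_tE[\|h_t\|^2]$. Therefore $\mu\liminf_tE[\|h_t\|^2]\leq D\leq0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Miscellaneous Proofs}\label{app:misc}
\begin{proof}[Proof of Proposition~\ref{prop:sum}]
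Since $\alpha_t$ is non-increasing and $|d_{t-1}|\leq GV$, multiplying \eqref{eq:rec} by $\alpha_t$ gives
\[
\beta\mu\,\alpha_tE[\|h_t\|^2]\leq\alpha_td_t-(1-\beta)\alpha_{t-1}d_{t-1}+GV(\alpha_{t-1}-\alpha_t)+\alpha_t\varepsilon_t.
\]
Summing over $t$ and using \eqref{eq:budget}, we obtain
\[
\beta\mu\sum_{t=1}^T\alpha_tE[\|h_t\|^2]\leq\beta\bigl(f(x_0)-\inf f\bigr)+3GV\alpha_0+\sum_{t\geq1}\alpha_t\varepsilon_t.
\]
The last series converges because $\varepsilon_t\leq LV^2\alpha_{t-1}+2GVq^{2(t-1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
In this proof let $q:=\sup_t\|I-\Kt_t\|$. As $\|\Kt_t\|\leq2$, step~1 above holds with $2\Gamma$ in place of $\Gamma$. Hence \eqref{eq:taylor} and $\liminf_td_t\leq0$ still hold.

Consider the bounded sequence of matrices $W_t:=E[(v_{t+1}-h_t)h_t^T]$. For $t\geq1$ we have
\[
v_{t+1}-h_t=(I-\Kt_t)(v_t-h_t)+\Kt_t(g_t-h_t).
\]
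Since $x_t$ is independent of $\xi_t$, unbiasedness gives $E[(g_t-h_t)h_t^T]=0$. With $\delta_t:=h_t-h_{t-1}$, it follows that
\[
W_t=(I-\Kt_t)E[(v_t-h_t)h_t^T]=(I-\Kt_t)\Bigl(W_{t-1}+E\bigl[(v_t-h_t)\delta_t^T-\delta_th_{t-1}^T\bigr]\Bigr).
\]
Because $\|\delta_t\|_{L^2}\leq LV\alpha_{t-1}$, we get $\|W_t\|\leq q\|W_{t-1}\|+(V+2G)LV\alpha_{t-1}$. Taking upper limits shows that $W_t\to0$. Taking the trace and using \eqref{eq:taylor} gives $d_t=E[\|h_t\|^2]+o(1)$, and the claim follows from $\liminf_td_t\leq0$.
\end{proof}

Finally, we show that unbiasedness cannot be dropped from Proposition~\ref{prop:general}. Write points of $\R^2$ as $(a,b)$, put $s_t:=(-1)^t$, and take
\[
f(a,b)=\sin a,\qquad g(a,b)=\bigl(2\cos a,\ 5\operatorname{sign}(b-\log2)\bigr),\qquad
\Kt_t=\begin{bmatrix}3&-s_t\\-s_t&3\end{bmatrix}^{-1},
\]
with $\alpha_t=1/(t+1)$, $x_0=(0,0)$, and $v_1=(0,-1)$. The eigenvalues of $\Kt_t$ are $\frac14$ and $\frac12$. Assumptions~\ref{as:step}--\ref{as:g} hold, even in their original stronger form, since $\nabla f^Tg=2\|\nabla f\|^2$ and $\|g\|^2\leq29$. We claim that for all $t\geq1$,
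\[
v_t=(0,s_t),\qquad x_t=\Bigl(0,\ \sum_{j=0}^{t-1}\frac{(-1)^j}{j+1}\Bigr).
\]
This is true for $t=1$; suppose it is true for $t$. The alternating sum lies below $\log2$ for even $t$ and above it for odd $t$, so $g_t=(2,-5s_t)$. Then $g_t-v_t=(2,-6s_t)=\Kt_t^{-1}(-2v_t)$. Hence $v_{t+1}=-v_t$, which gives the claim for $t+1$. Consequently $\|\nabla f(x_t)\|=1$ for every $t$.

\end{document}
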